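# A short proof of the efficiency of monotone spline estimation in the partly linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main theorem of Lu (2010) on consistency, rate of convergence and efficiency of the monotone B-spline estimator in the Gaussian partly linear model. The setting is Lu's: bounded covariates, a strictly increasing component $\psi_0$ with Lipschitz $r$th derivative, and about $n^\nu$ quasi-uniform knots, where $1/(2r+2)<\nu<1/(2r)$. The spline order is at least $r+1$. If $\psi_0'>0$, all three conclusions follow from Chebyshev's inequality and one optimality inequality, without empirical process theory. If $\psi_0'$ may vanish, we prove the theorem for $r\le 3$ and show that the stated rate can fail for every $r\ge4$.

*AMS subject classification:* 62G08

*Keywords:* Monotone B-splines; Partly linear model; Semiparametric efficiency; Variational inequality

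## 1. Introduction

Consider the model
$$Y=X^T\beta_0+\psi_0(Z)+\varepsilon, \tag{1}$$
where $X\in\mathbb R^d$, $Z\in[0,\tau]$, the function $\psi_0$ is increasing, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $(X,Z)$.

Without a shape constraint, Chen [3] obtained efficient estimates of $\beta_0$ using piecewise polynomials. Huang [6] proved efficiency when $\psi_0$ is estimated by isotonic regression. Lu [7] used splines with nondecreasing B-spline coefficients, and his Theorem 1 asserts consistency, a rate of convergence and efficiency. Its proof uses bracketing entropy, Donsker classes, maximal inequalities and a general rate theorem for M-estimators. Boente et al. [2] follow a similar route for the rates of robust estimators. Meyer [8] studied constrained partly linear splines by cone projection and gave conditions for root-$n$ convergence. Wang et al. [12] bounded the error of monotone cubic B-splines without a linear part.

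In this paper the theorem is derived from two observations.

First, the B-spline basis is a bounded vector, whatever its dimension $k$. The sample score and Gram matrix are therefore within $O_p(n^{-1/2})$ of their means, while the smallest eigenvalue of the Gram matrix is at least of order $1/k$. Such second moment bounds are standard for unconstrained series estimators; see Newey [9].

Second, the least favorable direction can be attached to a spline approximation of the *true* parameter, where a step of fixed length is feasible if $\psi_0'>0$. This is a version of the local perturbation of Shen [11]; see [1] for a recent use. For least squares it reduces to the single inequality (A.7), which gives both the rate and the efficient score equation. It also avoids a difficulty in [7, Section A.3], where the *estimator* is perturbed in a direction that need not be feasible if two fitted coefficients coincide.

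The hypothesis "strictly increasing" in [7] has two readings. Section A.4 of that paper takes it to imply that $\psi_0^{-1}$ is Lipschitz, that is, $\psi_0'>0$. Under this reading, Sections A.1–A.3 below are the complete proof. Read literally, the hypothesis allows $\psi_0'$ to vanish. The theorem is then false for smoothness index $r\ge4$, because of the saturation phenomenon discovered by de Boor and Daniel [5]. It remains true for $r\le3$, by a supplementary argument that is also elementary.

Section 2 defines the estimator, Section 3 states the results, and Section 4 contains closing remarks. The proofs are in the Appendix.

## 2. Method

Fix an order $l\ge2$ and knots
$$0=t_1=\dots=t_l<t_{l+1}<\dots<t_k<t_{k+1}=\dots=t_{k+l}=\tau,$$
where $k=k_n$. Let $B_1,\dots,B_k$ be the corresponding B-splines, and let $\Theta\subset\mathbb R^d$ be compact and convex. Put
$$K_n=\{\theta=(\beta,\alpha):\ \beta\in\Theta,\ -L_n\le\alpha_1\le\dots\le\alpha_k\le L_n\}.$$
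Given an i.i.d. sample of size $n$ from (1), the maximum likelihood estimator $\hat\theta=(\hat\beta_n,\hat\alpha)$ minimizes
$$\sum_{i=1}^n\Big(Y_i-X_i^T\beta-\sum_{j=1}^k\alpha_jB_j(Z_i)\Big)^2$$
over $K_n$, and $\hat\psi_n=\sum_j\hat\alpha_jB_j$.

The bound $L_n$ is left unspecified in [7]. We require only that it leave room for the true function, $\liminf L_n>\|\psi_0\|_\infty$, and we allow $L_n=\infty$.

## 3. Asymptotic results

Write $\|\cdot\|$ for the Euclidean norm (the Frobenius norm for matrices), $\|\psi\|_2^2=E\psi(Z)^2$, and
$$d_2^2\big((\beta,\psi),(\beta',\psi')\big)=\|\beta-\beta'\|^2+\|\psi-\psi'\|_2^2.$$
Set
$$h(z)=E(X\mid Z=z),\qquad W=X-h(Z),\qquad \Sigma=EWW^T.$$
The efficient score for $\beta$ is $l^*=W\varepsilon/\sigma^2$, and the efficient information is $I(\beta_0)=\Sigma/\sigma^2$.

The following conditions are those of [7], regrouped. The identifiability condition of that paper is implied by (C5).

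- **(C1)** The largest spacing between distinct consecutive knots is $O(n^{-\nu})$, and its ratio to the smallest is bounded.
- **(C2)** $\psi_0$ is strictly increasing and $\psi_0^{(r)}$ is Lipschitz, for an integer $r\ge1$. The spline order satisfies $l\ge r+1$. (The proof in [7] takes $l\ge r+2$.)
- **(C3)** $\beta_0$ is an interior point of $\Theta$.
- **(C4)** $X$ is bounded, and $Z$ has a continuous positive density on $[0,\tau]$.
- **(C5)** $\Sigma$ is positive definite and $h$ is Lipschitz.

**Theorem 1.** *Let $k_n=O(n^\nu)$ with $1/(2r+2)<\nu<1/(2r)$, and assume (C1)–(C5). Suppose that either* (i) *$\psi_0'>0$ on $[0,\tau]$, or* (ii) *$r\le3$. Then the following hold.*

(a) *Consistency:* $d_2((\hat\beta_n,\hat\psi_n),(\beta_0,\psi_0))\to0$ *in probability.*

(b) *Rate of convergence:*
$$d_2((\hat\beta_n,\hat\psi_n),(\beta_0,\psi_0))=O_p(n^{-(1-\nu)/2}).$$
*In particular, the distance is $O_p(n^{-\min(r\nu,(1-\nu)/2)})$, which is $O_p(n^{-r/(2r+1)})$ for $\nu=1/(2r+1)$.*

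(c) *Asymptotic normality:*
$$\sqrt n(\hat\beta_n-\beta_0)=n^{-1/2}I^{-1}(\beta_0)\sum_{i=1}^n l_i^*+o_p(1)\to N(0,I^{-1}(\beta_0))$$
*in distribution.*

The requirement that (i) or (ii) hold cannot be dropped.

**Proposition 2.** *Let $r\ge4$, $l\ge r+1$ and $1/(2r+2)<\nu<1/(2r)$. Take $k_n\asymp n^\nu$ with equally spaced knots, assume (C4), and let $\psi_0(z)=(z-\tau/2)^3$, which satisfies (C2). Then there is $c>0$ such that, for all large $n$ and every sample,*
$$\|\hat\psi_n-\psi_0\|_2\ge cn^{-7\nu/2}.$$
*Since $7\nu/2<\min(r\nu,(1-\nu)/2)$, the rate stated in [7] fails.*

## 4. Final remarks and future problems

In case (i) the proof uses only that $\varepsilon$ is independent of $(X,Z)$ and has mean zero and finite variance. Normality serves to identify the estimator as a maximum likelihood estimator and its limiting variance as the efficiency bound.

If neither (i) nor (ii) holds, part (a) is still true (Remark 1 in the Appendix), but we make no claim about part (c). The likelihood ratio test and the variance estimator of [7] are not treated here.

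## Appendix

Write $P$ for expectation over one observation and $\mathbb P_n$ for the sample mean. The positive constants $c,C$ do not depend on $n$ and may change from line to line. The hypotheses give $k\asymp n^\nu$, knot spacings of order $1/k$, and
$$k^{-r-1}\log k=o(n^{-1/2}),\qquad k=o(n^{1/2}). \tag{A.1}$$

We quote three textbook facts about B-splines [4, 10].

- **(S1)** $B_j$ is nonnegative and vanishes outside $J_j=[t_j,t_{j+l}]$, and $\sum_jB_j=1$. A spline with nondecreasing coefficients is nondecreasing.
- **(S2)** There are linear functionals $\lambda_j$ with $\lambda_j(\sum_i\alpha_iB_i)=\alpha_j$ and $|\lambda_jf|^2\le C|J_j|^{-1}\int_{J_j}f^2$, where $C$ depends only on $l$. Hence $|\lambda_jf|\le C\sup_{J_j}|f|$ and, under (C1) and (C4), $\|\sum_j\alpha_jB_j\|_2^2\ge c\|\alpha\|^2/k$.
- **(S3)** (Marsden's identity.) For $0\le m<l$, the polynomial $(z-y)^m$ is a spline. Its $j$th coefficient is the average of the products of $m$ of the numbers $t_{j+1}-y,\dots,t_{j+l-1}-y$.

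In particular, the coefficients of $z$ are $\xi_j=(t_{j+1}+\dots+t_{j+l-1})/(l-1)\in J_j$, and $\xi_j-\xi_{j-1}\asymp1/k$.

Sections A.1–A.3 prove Theorem 1 in case (i). Section A.4 supplies what is needed for case (ii).

### A.1. Preliminaries

*Approximation.* Let $a_j=\lambda_j\psi_0$. Subtracting local Taylor polynomials of degrees $r$ and $1$ from $\psi_0$ and using (S1)–(S3) gives
$$\Big\|\sum_ja_jB_j-\psi_0\Big\|_\infty=O(k^{-r-1}),\qquad \max_j|a_j-\psi_0(\xi_j)|=O(k^{-2}). \tag{A.2}$$
In case (i) it follows that $a_j-a_{j-1}\ge c(\xi_j-\xi_{j-1})$ for large $n$. Put $\alpha^0=a$ and $\rho=\psi_0-\sum_j\alpha_j^0B_j$. Then $\alpha^0$ is nondecreasing and, by (A.1),
$$P|\rho|=o(n^{-1/2}),\qquad \|\rho\|_\infty=o(kn^{-1/2}),\qquad \max_j|\alpha_j^0-\psi_0(\xi_j)|\to0. \tag{A.3}$$
In particular, $\theta^0=(\beta_0,\alpha^0)\in K_n$ for large $n$.

Also put $h_n=\sum_jh(\xi_j)B_j$ and $W_n=X-h_n(Z)$. By (S1) and (C5), $\|h_n-h\|_\infty=O(1/k)$.

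*Moments.* Define
$$V=(X^T,B_1(Z),\dots,B_k(Z))^T,\qquad G=PVV^T,\qquad G_n=\mathbb P_nVV^T,\qquad S=\mathbb P_nV(\varepsilon+\rho).$$
For any random vector or matrix $U$, of any dimension, $E\|(\mathbb P_n-P)U\|^2\le P\|U\|^2/n$. The norms $\|V\|$ and $\|W_n\|$ are bounded uniformly in $n$, and $\mathbb P_n|\rho|=o_p(n^{-1/2})$ by (A.3). Hence
$$\|S\|+\|G_n-G\|+\|(\mathbb P_n-P)W_nV^T\|=O_p(n^{-1/2}). \tag{A.4}$$

For $\theta=(\beta,\alpha)\in\mathbb R^{d+k}$ and $\psi=\sum_j\alpha_jB_j$, conditioning on $Z$ gives
$$\theta^TG\theta=\beta^T\Sigma\beta+\|h^T\beta+\psi\|_2^2\ge c(\|\beta\|^2+\|\psi\|_2^2)\ge c\|\theta\|^2/k. \tag{A.5}$$
The first inequality uses that $\Sigma$ is positive definite and $h$ is bounded, and the second uses (S2). Since $\|G_n-G\|=o_p(1/k)$, we have $G_n\succeq G/2$ with probability tending to one. We work on this event, where $\hat\theta$ exists and is unique.

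### A.2. Proof of Theorem 1(a) and (b) (consistency and rate of convergence)

Let $D=\hat\theta-\theta^0$, and let $\hat e=Y-V^T\hat\theta=\varepsilon+\rho-V^TD$ be the residual. As $K_n$ is convex, the minimizer satisfies
$$(\mathbb P_n\hat eV^T)(\theta-\hat\theta)\le0\qquad\text{for all }\theta\in K_n. \tag{A.6}$$
Now $\mathbb P_nV\hat e=S-G_nD$, so this can be written as
$$\boxed{\,D^TG_nD+(\mathbb P_n\hat eV^T)\,b\le S^TD\qquad\text{whenever }\theta^0+b\in K_n.\,} \tag{A.7}$$
Take $b=0$. Then $c\|D\|^2/k\le\frac12D^TGD\le S^TD\le\|S\|\,\|D\|$, and (A.4) yields
$$\|D\|=O_p(kn^{-1/2}),\qquad D^TGD=O_p(k/n),\qquad S^TD=O_p(k/n). \tag{A.8}$$
By (A.5) and (A.3),
$$d_2^2((\hat\beta_n,\hat\psi_n),(\beta_0,\psi_0))\le CD^TGD+2\|\rho\|_\infty P|\rho|=O_p(k/n).$$
This proves (b), and hence (a). ∎

**Remark 1.** Without (i) or (ii), take $\alpha_j^0=\psi_0(\xi_j)$. Then $\|\rho\|_\infty=O(1/k)$ and $\|S\|=O_p(1/k)$. The same argument gives $d_2^2\le C(k\|S\|^2+\|\rho\|_\infty^2)=O_p(1/k)$, so (a) still holds.

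### A.3. Proof of Theorem 1(c) (asymptotic normality)

For $i\le d$, let $e_i$ be the $i$th unit vector of $\mathbb R^d$ and put $\gamma_i=(e_i,-h_i(\xi_1),\dots,-h_i(\xi_k))$. Then $V^T\gamma_i$ is the $i$th component $W_{n,i}$ of $W_n$.

We have
$$\alpha_j^0-\alpha_{j-1}^0\ge c(\xi_j-\xi_{j-1}),\qquad |h_i(\xi_j)-h_i(\xi_{j-1})|\le C(\xi_j-\xi_{j-1}).$$
Together with (C3) and the condition on $L_n$, this shows that $\theta^0\pm s\gamma_i\in K_n$ for some *fixed* $s>0$ and all large $n$. Taking $b=\pm s\gamma_i$ in (A.7) gives
$$s\,|\mathbb P_nW_{n,i}\hat e|\le S^TD=O_p(k/n)=o_p(n^{-1/2}).$$
In particular,
$$\mathbb P_nW_n\hat e=o_p\big(n^{-1/2}+\|\hat\beta_n-\beta_0\|\big). \tag{A.9}$$

Since $PWV^T=(\Sigma,0)$, substituting $\hat e=\varepsilon+\rho-V^TD$ gives the identity
$$\begin{aligned}\mathbb P_nW_n\hat e={}&\mathbb P_nW\varepsilon-\Sigma(\hat\beta_n-\beta_0)\\&+\mathbb P_n(h-h_n)\varepsilon+\mathbb P_nW_n\rho-[(\mathbb P_n-P)W_nV^T]D-[P(h-h_n)V^T]D.\end{aligned}$$
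The four terms in the second line are, in order:

1. $O_p(k^{-1}n^{-1/2})$, by computing the variance;
2. $o_p(n^{-1/2})$, by (A.3);
3. $O_p(k/n)$, by (A.4) and (A.8);
4. at most $\|h-h_n\|_\infty(D^TGD)^{1/2}=O_p((kn)^{-1/2})$ in norm, by the Cauchy–Schwarz inequality.

All four are $o_p(n^{-1/2})$, so (A.9) gives
$$\Sigma(\hat\beta_n-\beta_0)=\mathbb P_nW\varepsilon+o_p\big(n^{-1/2}+\|\hat\beta_n-\beta_0\|\big).$$
As $\Sigma$ is invertible and $\mathbb P_nW\varepsilon=O_p(n^{-1/2})$, it follows that
$$\hat\beta_n-\beta_0=\Sigma^{-1}\mathbb P_nW\varepsilon+o_p(n^{-1/2}).$$
Finally, $\Sigma^{-1}W\varepsilon=I^{-1}(\beta_0)l^*$, and the central limit theorem proves (c). ∎

This completes the proof of Theorem 1 when $\psi_0'>0$.

### A.4. Proof of Theorem 1 when the derivative may vanish

Positivity of $\psi_0'$ was used twice: to find a nondecreasing $\alpha^0$ satisfying (A.3), and to obtain (A.9). The next two lemmas provide these in case (ii), and the rest of the proof is unchanged.

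Subtracting consecutive coefficients in (S3) shows that, for $p(z)=(z-y)^m$ and $1\le m<l$,
$$\frac{\lambda_jp-\lambda_{j-1}p}{\xi_j-\xi_{j-1}}=m\times\big(\text{average of the products of }m-1\text{ of }t_{j+1}-y,\dots,t_{j+l-2}-y\big). \tag{A.10}$$

**Lemma 1.** *In case* (ii), *the nondecreasing sequence $\alpha_j^0=\max_{i\le j}a_i$ satisfies (A.3).*

*Proof.* By (A.1), (A.2) and $PB_j\le C/k$, it is enough to show that
$$\sum_j(\alpha_j^0-a_j)=O(k^{-r}\log k). \tag{A.11}$$

*Step 1: distant coefficients are almost in order.* For $i<j$, let $J=[t_i,t_{j+l}]$ and $\omega=\psi_0(t_{j+l})-\psi_0(t_i)$. Let $0<H\le|J|$. Each $z\in J$ lies in a subinterval of $J$ of length $H$. On that subinterval, the Taylor polynomial of degree $r$ at $z$ differs from $\psi_0(z)$ by at most $\omega+CH^{r+1}$. Markov's inequality for polynomials therefore gives $\sup_J\psi_0'\le C(\omega/H+H^r)$.

By (S2), both $|a_i-\psi_0(t_i)|$ and $|a_j-\psi_0(t_{j+l})|$ are at most $Ck^{-1}\sup_J\psi_0'$. Thus
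$$a_j-a_i\ge\omega-C_1k^{-1}(\omega/H+H^r)$$
for a constant $C_1$. Choose $H=C_1/k$, which is allowed once $j-i\ge N$ for a suitable constant $N$. Then $a_i-a_j\le Ck^{-r-1}$ whenever $j-i\ge N$. Telescoping over the nearer indices, we obtain
$$\sum_j(\alpha_j^0-a_j)\le Ck^{-r}+N\sum_{j\ge2}(a_{j-1}-a_j)^+.$$

*Step 2: adjacent coefficients.* Put $f=\psi_0'\ge0$. Let $\eta_j$ be the mean of $t_{j+1},\dots,t_{j+l-2}$, or $\eta_j=t_j$ if $l=2$. Expand $\psi_0$ to degree $r$ at $\eta_j$. By (A.10) the quadratic term contributes nothing, so
$$a_j-a_{j-1}=(\xi_j-\xi_{j-1})\{f(\eta_j)+O(k^{-2}|f''(\eta_j)|)\}+O(k^{-r-1}),$$
where the term with $f''$ is present only for $r=3$. This proves (A.11) for $r\le2$.

For $r=3$, call $j$ *bad* if $f(\eta_j)<C_2k^{-2}|f''(\eta_j)|$, where $C_2$ is the constant implied in the braces. Then
$$\sum_j(a_{j-1}-a_j)^+\le Ck^{-3}\Big(1+\sum_{j\text{ bad}}|f''(\eta_j)|\Big).$$
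Indices with $|f''(\eta_j)|\le1/k$ contribute at most $1$ to the last sum. Divide the other bad indices into $O(\log k)$ dyadic classes $\mu<|f''(\eta_j)|\le2\mu$.

Since $f''$ is Lipschitz, $[0,\tau]$ can be covered by $O(1/\mu)$ intervals on each of which $f''$ varies by at most $\mu/2$. Suppose one of these intervals contains three points $\eta_j$ of the class, at mutual distances at least $\delta$. In absolute value, the second divided difference of $f$ at these points is at least $\mu/4$, by the mean value theorem. It is also at most $4C_2\mu k^{-2}/\delta^2$, because the points are bad. Hence $\delta\le C/k$.

As $\eta_{j+1}-\eta_j\ge c/k$, each interval contains a bounded number of points of the class. Each class therefore contributes $O(1/\mu)\cdot2\mu=O(1)$, and (A.11) follows. ∎

The next proof uses the usual level set conditions of isotonic regression, and the "mass lumping" identity familiar from finite elements.

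**Lemma 2.** *If a nondecreasing $\alpha^0$ satisfies (A.3), then (A.9) holds.*

*Proof.* By (A.3) and (A.8), $\hat\beta_n\to\beta_0$ and $\max_j|\hat\alpha_j-\psi_0(\xi_j)|\to0$ in probability. So, with probability tending to one, the constraints involving $\Theta$ and $L_n$ are inactive. Then (A.6) gives $\mathbb P_nX\hat e=0$, and it remains to bound $\mathbb P_nh_n\hat e$.

Put $R_j=\mathbb P_nB_j\hat e$ and $T_j=\sum_{i\ge j}R_i$. Shifting $\hat\alpha_j,\dots,\hat\alpha_k$ by a common amount in (A.6) shows that $T_j\le0$, with equality if $j=1$ or $\hat\alpha_{j-1}<\hat\alpha_j$. Hence the $R_j$ sum to zero over each *block*, that is, each maximal run of equal $\hat\alpha_j$.

Let $w_j=\mathbb P_nB_j$, which is positive because $G_n$ is nonsingular. Let $q_j$ be $\xi_j$ minus the $w$-weighted mean of the $\xi_i$ over the block of $j$, and put $q=\sum_jq_jB_j$. Summing by parts twice and using that $h$ is Lipschitz,
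$$\|\mathbb P_nh_n\hat e\|\le-C\sum_{j\ge2}T_j(\xi_j-\xi_{j-1})=-C\sum_jR_j\xi_j=-C\,\mathbb P_nq\hat e. \tag{A.12}$$

Since $\psi_0^{-1}$ is uniformly continuous, the $\xi_j$ within a block are uniformly close. Thus $\|q\|_\infty\le\max_j|q_j|=o_p(1)$. The sequence $(q_j)$ is a difference of two nondecreasing sequences in $[0,\tau]$, so both $(q_j)$ and the function $q$ have total variation at most $2\tau$.

With $u=\hat\alpha-\alpha^0$ and $g_{ij}=\mathbb P_nB_iB_j$, we have
$$-\mathbb P_nq\hat e=(\mathbb P_nqX^T)(\hat\beta_n-\beta_0)-\mathbb P_nq\rho+\sum_{i,j}g_{ij}u_iq_j-\mathbb P_nq\varepsilon.$$
The first two terms are $o_p(\|\hat\beta_n-\beta_0\|+n^{-1/2})$. Since $\sum_ig_{ij}=w_j$, the third equals
$$\sum_jw_ju_jq_j-\tfrac12\sum_{i,j}g_{ij}(u_i-u_j)(q_i-q_j).$$
On each block, $u_j$ is nonincreasing, while $q_j$ is increasing with weighted mean zero. So the first sum is at most $0$. In the second sum, $g_{ij}=0$ for $|i-j|\ge l$, and $\max g_{ij}=O_p(1/k)$ by (A.4). By the Cauchy–Schwarz inequality and (A.8), this sum is
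$$O_p(k^{-1})\,\|u\|\Big(\sum_j(q_j-q_{j-1})^2\Big)^{1/2}=O_p(n^{-1/2})\big(\max_j|q_j|\big)^{1/2}=o_p(n^{-1/2}).$$

For the last term, order the sample by $Z$ and cut it into $m$ consecutive groups of size at most $\lceil n/m\rceil$. Let $M$ be the largest absolute partial sum of the errors within a group. The reordered errors are still i.i.d. normal, so Doob's inequality gives $EM^4\le Cn^2/m$ for $n\ge m$. Summation by parts in each group gives
$$\sqrt n\,|\mathbb P_nq\varepsilon|\le n^{-1/2}M\,(m\|q\|_\infty+2\tau).$$
Letting $n\to\infty$ and then $m\to\infty$ shows that $\mathbb P_nq\varepsilon=o_p(n^{-1/2})$.

Thus the right side of (A.12) is bounded above by $o_p(n^{-1/2}+\|\hat\beta_n-\beta_0\|)$, which proves (A.9). ∎

### A.5. Proof of Proposition 2

Let $\delta\asymp1/k$ be the knot spacing. The cubic $\psi_0$ is itself a spline, with coefficients $a_j$. For large $n$, choose $j$ such that the mean $\eta_j$ of $t_{j+1},\dots,t_{j+l-2}$ is within $\delta/2$ of $\tau/2$. Since $l\ge5$, formula (A.10) gives
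$$a_j-a_{j-1}=3\delta\Big\{(\eta_j-\tau/2)^2-\frac{(l-1)\delta^2}{12}\Big\}\le-\frac{\delta^3}{4}.$$
Every nondecreasing $\alpha$ therefore has $\|\alpha-a\|\ge\delta^3/8$, and (S2) gives $\|\hat\psi_n-\psi_0\|_2\ge ck^{-7/2}$. Finally, $r\ge4$ and $\nu<1/8$ imply $7\nu/2<\min(r\nu,(1-\nu)/2)$. ∎

## References

[1] G. Ballarin, L. Gonon, L. Grigoryeva, Statistical inference with ill-conditioned random weight neural network sieves, arXiv:2611.26410, 2026.

[2] G. Boente, D. Rodriguez, P. Vena, Robust estimators in a generalized partly linear regression model under monotony constraints, arXiv:1802.07998, 2018.

[3] H. Chen, Convergence rates for parametric components in a partly linear model, Ann. Statist. 16 (1988) 136–146.

[4] C. de Boor, A Practical Guide to Splines, revised ed., Springer, New York, 2001.

[5] C. de Boor, J.W. Daniel, Splines with nonnegative B-spline coefficients, Math. Comp. 28 (1974) 565–568.

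[6] J. Huang, A note on estimating a partly linear model under monotonicity constraints, J. Statist. Plann. Inference 107 (2002) 343–351.

[7] M. Lu, Spline-based sieve maximum likelihood estimation in the partly linear model under monotonicity constraints, J. Multivariate Anal. 101 (2010) 2528–2542.

[8] M.C. Meyer, Constrained partial linear regression splines, Statist. Sinica 28 (2018) 277–292.

[9] W.K. Newey, Convergence rates and asymptotic normality for series estimators, J. Econometrics 79 (1997) 147–168.

[10] L.L. Schumaker, Spline Functions: Basic Theory, Wiley, New York, 1981.

[11] X. Shen, On methods of sieves and penalization, Ann. Statist. 25 (1997) 2555–2591.

[12] L. Wang, X. Fan, H. Li, J.S. Liu, Monotone cubic B-splines with a neural-network generator, arXiv:2307.01748, 2023.
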